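# Open-World Spectral Representation Learning at Every Label Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

In open-world semi-supervised learning, labels on known classes are meant to improve the clustering of known and novel classes alike. Sun, Shi and Li computed this improvement for spectral representations to first order in the label weight $\delta$. Their remainder is $O(1/\mathcal G_k+\delta^2)$, where $\mathcal G_k$ is a multiplicative spectral gap. We give a closed form that holds for every $\delta\ge0$, any number of known classes and arbitrary vertex degrees. With one known class its error is $O(\min\{\delta/(\mathcal G_k-1),\,1/\mathcal G_k\})$, and we prove that no formula built from the same data has a better order, at any weight and any gap. When several known classes are allowed, the optimal error uniformly in $\delta$ has order $\mathcal G_k^{-1/3}$, and the closed form attains it. We also derive a necessary and sufficient condition for labels to help when augmentations preserve the known classes, and a threshold theorem that needs no spectral gap in the unlabeled graph.

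## 1 Introduction

An open-world learner receives labeled examples of some classes, together with unlabeled data that also contain classes it has never been told about. Sun, Shi and Li [1] model this situation by an augmentation graph to which the labels add edges of weight $\delta$. Their method, Spectral Open-world Representation Learning (SORL), embeds the data using the top $k$ eigenvectors of this graph. Their main theorem concerns the decrease $\Delta_{kms}(\delta)$ of a K-means measure caused by the labels. For one known class and a regular graph, it states [1, Theorem 4.2]

$$\Delta_{kms}(\delta)=\delta\cdot(\text{an explicit trace})+O(1/\mathcal G_k+\delta^2).\tag{1}$$

**Motivation.** Expansion (1) describes labels that barely change the graph, but the weights used in training can change it a great deal. The CIFAR-10 experiments of [1] take $\delta=1/4$ in our normalization. If augmentations preserve classes, this multiplies the degrees in a known class by $3.5$. A tangent at $\delta=0$ cannot tell whether such a weight helps, or which weight is best.

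**Theoretical significance.** We show that labels of any weight act on the unlabeled features, up to a controlled error, by an explicit map. The map appends to each feature its connections to the known classes, then divides by its relative increase in degree. With the parameters other than $\delta$ and $\mathcal G_k$ held fixed, the errors compare as follows.

| Result | Known classes | Degrees | Error | Matching lower bound |
|---|---|---|---|---|
| [1, Theorem 4.2] | one | equal | $1/\mathcal G_k+\delta^2$ | none |
| Theorem 4.1 | one | arbitrary | $\min\{\delta/(\mathcal G_k-1),\ 1/\mathcal G_k\}$ | every $\delta$ and gap |
| Theorem 4.1 | any number | arbitrary | $\min\{\delta/(\mathcal G_k-1),\ \mathcal G_k^{-1/3}\}$ | two classes, large $\delta$ |

The bounds do not depend on the size of the graph, and they remain valid when eigenvalues cross.

**Practical significance.** The closed form uses only the unlabeled representation and the connections to the labeled data. It therefore predicts the whole curve $\delta\mapsto\Delta_{kms}(\delta)$ without a new factorization. It also shows that a small label weight can help while a large one hurts.

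## 2 Problem Setup

**Data setup.** Natural samples $\bar x$ follow a distribution $\mathcal P$. There are $C\ge 2$ classes, of which $r\ge1$ are known. Labeled samples of known class $i$ follow $\mathcal P_{l_i}$. The labeled data are part of the whole data set, so

$$\textstyle\sum_{i=1}^r\mathcal P_{l_i}\le\kappa\,\mathcal P$$

for some $\kappa\ge1$. For example, this holds if the labeled samples of each known class make up at least a $1/\kappa$ fraction of the data.

**Learning target.** The learner seeks features under which every class, known or novel, is compact and far from the others.

**Theoretical analysis goal.** We compare the features learned with and without labels, with no restriction on the weight given to the labels.

## 3 The Spectral Approach

This section recalls the model of [1], which builds on [2, 3].

### 3.1 Graph Formulation

Let $\mathcal X$ be the set of $N$ augmented views, and let $\mathcal T(x|\bar x)$ be the augmentation kernel. Define

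$$w_x=\mathbb E_{\mathcal P}\mathcal T(x|\bar x)>0,\qquad A^{(u)}_{xx'}=\mathbb E_{\mathcal P}\mathcal T(x|\bar x)\mathcal T(x'|\bar x),\qquad \mathfrak l_i(x)=\mathbb E_{\mathcal P_{l_i}}\mathcal T(x|\bar x).$$

The graph with label weight $\delta$ has adjacency matrix $A^{(u)}+\delta\sum_i\mathfrak l_i\mathfrak l_i^\top$. Our $\delta$ is the ratio $\eta_l/\eta_u$ of [1]. The parameter in their Theorem 4.2 is $N$ times ours.

The *connection* of $x$ to known class $i$ is $h_i(x)=\mathfrak l_i(x)/w_x$. Write $\mathbf h=(h_1,\dots,h_r)$ and $h=\sum_ih_i$. Vertex $x$ then has degree $w_x(1+\delta h(x))$. Put

$$W=\operatorname{diag}(w),\quad D=\operatorname{diag}(1+\delta h),\quad S=W^{-1/2}A^{(u)}W^{-1/2},\quad L=W^{-1/2}[\mathfrak l_1,\dots,\mathfrak l_r].$$

The normalized adjacency matrix is

$$\tilde A=D^{-1/2}(S+\delta LL^\top)D^{-1/2},\qquad 0\preceq\tilde A\preceq I.$$

We use $\kappa$ only through the inequalities

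$$h\le\kappa,\qquad LL^\top\preceq\kappa S.\tag{2}$$

The first is immediate. For the second, let $f=W^{1/2}\phi$ and $g(\bar x)=\sum_x\mathcal T(x|\bar x)\phi(x)$. Jensen's inequality gives $\|L^\top f\|^2=\sum_i(\mathbb E_{\mathcal P_{l_i}}g)^2\le\kappa\,\mathbb E_{\mathcal P}g^2=\kappa f^\top Sf$.

### 3.2 The SORL Representation

By [1, Theorem 3.1], the SORL loss of a feature matrix $Z\in\mathbb R^{N\times k}$ equals $\|\tilde A-(WD)^{1/2}ZZ^\top(WD)^{1/2}\|_F^2$ up to an additive constant. A minimizer $Z(\delta)$ therefore satisfies

$$K(\delta):=W^{1/2}Z(\delta)Z(\delta)^\top W^{1/2}=D^{-1/2}\tilde A_kD^{-1/2},$$

where $\tilde A_k$ keeps the top $k$ eigenpairs of $\tilde A$. Ties may be broken arbitrarily.

Let $1=\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S$, and let $k<N$. Let $V$ hold the top $k$ eigenvectors, and put $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. The spectral gap is $\mathcal G_k=\lambda_k/\lambda_{k+1}$. Except in Theorem 4.3, we assume $\lambda_k>\lambda_{k+1}$, so that $K(0)$ is unique and $\mathcal G_k\in(1,\infty]$. Unmarked matrix norms are operator norms.

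## 4 Theoretical Analysis

We now ask: ***how does the representation depend on the label weight over its whole range?***

### 4.1 An Illustrative Example

**Data design.** Take four views, each described by a shape $\chi_1=\pm1$ and a color $\chi_2=\pm1$. Shape $+1$ is the known class and shape $-1$ is novel.

**Augmentation graph.** With equal probabilities, a natural sample fixes the shape of its views, fixes their color, or fixes neither. The labeled sample fixes shape $+1$. Take $k=3$, so that $\mathcal G_k=\infty$, and put $s=1/(1+2\delta)$. Appendix A shows that the K-means measure, defined in Section 4.2.2, equals

$$\frac{1+s^2}{2+s-s^2}.$$

**Insights.** The first-order prediction for the gain is $3\delta$. At $\delta=1$ the true gain is $1/2$. The gain peaks at $\delta=1+\sqrt{10}/2$ and then declines. Thus the tangent is a poor guide even with an infinite gap, although the true curve has a simple form.

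### 4.2 Main Theory

We first write down the predicted features, then define the evaluation target, and finally bound the error of the prediction.

#### 4.2.1 Representations in Closed Form

Let $\mathbf z_x$ be the rows of the unlabeled representation $Z(0)=W^{-1/2}V\Sigma^{1/2}$. Define $\hat Z(\delta)$ by its rows

$$\hat{\mathbf z}_x(\delta)=\frac{\big(\mathbf z_x,\ \sqrt\delta\,\mathbf h(x)\big)}{1+\delta h(x)}\in\mathbb R^{k+r},\tag{3}$$

and put $\hat K(\delta)=W^{1/2}\hat Z(\delta)\hat Z(\delta)^\top W^{1/2}$.

The error bound also involves

$$d_*=1+\delta\min_xh(x)\ge1,\qquad B=\Sigma^{-1/2}V^\top L,\qquad\beta=\lambda_{\min}(B^\top B).$$

Column $i$ of $\Sigma B$ is the mean unlabeled feature of labeled class $i$. So $\beta$ measures how far these $r$ means are from being linearly dependent. If $r=1$, then $\beta\ge1$. Indeed, $S\sqrt w=\sqrt w$ puts $\sqrt w$ in the range of $V$, whence $\beta\ge\|V^\top L\|^2\ge(\sqrt w^\top L)^2=1$.

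#### 4.2.2 Evaluation Target

Let $\Pi=\{\pi_1,\dots,\pi_C\}$ be the ground-truth partition of $\mathcal X$. Under the distribution $w$, let class $c$ have mass $p_c$, feature mean $\boldsymbol\mu_c$ and total feature variance $\sigma_c^2$. Define

$$\mathcal M_{intra}=\sum_cp_c\sigma_c^2,\qquad\mathcal M_{inter}=\sum_{c<c'}p_cp_{c'}\|\boldsymbol\mu_c-\boldsymbol\mu_{c'}\|^2,\qquad\mathcal M_{kms}=\frac{\mathcal M_{intra}}{\mathcal M_{inter}},$$

with $\mathcal M_{kms}=\infty$ if the denominator vanishes. On a regular graph, $\mathcal M_{kms}$ is exactly the K-means measure of [1]. We write $\mathcal M(\delta)$ for these quantities at $Z(\delta)$, and $\hat{\mathcal M}(\delta)$ for them at $\hat Z(\delta)$.

Let $H$ be the orthogonal projector onto the span of the vectors $W^{1/2}\mathbf 1_{\pi_c}$, and let $H_0=H-\sqrt w\sqrt w^\top$. Then

$$\mathcal M_{intra}=\operatorname{Tr}((I-H)K),\qquad\mathcal M_{inter}=\operatorname{Tr}(H_0K).\tag{4}$$

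#### 4.2.3 Clustering Performance at Every Weight

The true gain and the predicted gain are

$$\Delta_{kms}(\delta)=\mathcal M_{kms}(0)-\mathcal M_{kms}(\delta),\qquad\hat\Delta_{kms}(\delta)=\mathcal M_{kms}(0)-\hat{\mathcal M}_{kms}(\delta).$$

> **Theorem 4.1 (Main result).** For every $\delta\ge0$,
>
> $$\|K(\delta)-\hat K(\delta)\|\le\varepsilon:=\min\left\{\frac{7\kappa\delta}{\mathcal G_k-1},\ \ \frac{\kappa}{\beta\,d_*^2\,\mathcal G_k},\ \ 4\Big(\frac\kappa{\mathcal G_k}\Big)^{1/3}\right\},$$
>
> where the middle term is omitted if $\beta=0$. The intra-class and inter-class measures each differ from their predictions by at most $(k+r)\varepsilon$. Whenever the inter-class measures involved are nonzero,
>
> $$\big|\Delta_{kms}(\delta)-\hat\Delta_{kms}(\delta)\big|\le\frac{1+\hat{\mathcal M}_{kms}(\delta)}{\mathcal M_{inter}(\delta)}\,(k+r)\,\varepsilon.$$

The proof is in Appendix B.1. The inter-class measure need not decay as $\delta$ grows. For instance, if $h=0$ on two novel classes, their contribution to $\hat{\mathcal M}_{inter}(\delta)$ is independent of $\delta$.

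**Relation to (1).** Following [1], put $\eta_1=1/\mathcal M_{inter}(0)$ and $\Upsilon=\mathcal M_{kms}(0)H_0-(I-H)$. Differentiating $\hat K=D^{-1}(V\Sigma V^\top+\delta LL^\top)D^{-1}$ gives

$$\hat\Delta_{kms}'(0)=\eta_1\operatorname{Tr}\big(\Upsilon(LL^\top-2V\Sigma V^\top\operatorname{diag}(h))\big).$$

In our normalization, the trace in (1) is this expression with $LL^\top-L_\perp L_\perp^\top$ in place of $LL^\top$, where $L_\perp=(I-VV^\top)L$. By (2), $\|L_\perp\|^2\le\kappa/\mathcal G_k$. So (1) follows from Theorem 4.1 by replacing $\hat\Delta_{kms}$ with its tangent.

The prediction is easiest to read when connections are constant on classes, as is also assumed in [1, Theorem 4.3]. In that case we write $\mathbf h_c,h_c$ for the values on $\pi_c$, and $s_c=1/(1+\delta h_c)$.

> **Theorem 4.2 (Intuitive result).** Let $\mathbf h$ be constant on each class, and let $\boldsymbol\mu_c,\sigma_c^2$ refer to $Z(0)$.
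>
> **(a)** For every $\delta\geq 0$, each of the following holds up to an error of at most $(k+r)\varepsilon$:
>
> $$\mathcal M_{intra}(\delta)\approx\sum_cp_cs_c^2\sigma_c^2,$$
>
> $$\mathcal M_{inter}(\delta)\approx\sum_{c<c'}p_cp_{c'}\Big(\|s_c\boldsymbol\mu_c-s_{c'}\boldsymbol\mu_{c'}\|^2+\delta\|s_c\mathbf h_c-s_{c'}\mathbf h_{c'}\|^2\Big).$$
>
> **(b)** Suppose that $r<C$ and $\mathcal M_{intra}(0)>0$. Suppose also that each known class $\pi_i$ has mass $p$, that no edge of $A^{(u)}$ leaves it, and that $\mathfrak l_i$ is $w$ conditioned on $\pi_i$. Let $a$ be the share of $\mathcal M_{intra}(0)$ contributed by the known classes. Put $b=r(1-p)/\mathcal M_{inter}(0)$ and $s=1/(1+\delta/p)$. Then $0<b<1$ and
>
> $$\hat\Delta_{kms}(\delta)=\mathcal M_{kms}(0)\,\frac{(1-s)\big(a(1+s)-b\big)}{1-b(1-s)}.$$
>
> Moreover, $\Delta_{kms}(\delta)=\hat\Delta_{kms}(\delta)$ exactly whenever $\delta<p(\mathcal G_k-1)$.

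**Implications.** In the setting of (b), and for $0<\delta<p(\mathcal G_k-1)$, labels help **if and only if** $a(1+s)>b$. Within this range there are three cases.

- If $a\ge b$, every weight helps.
- If $2a\le b$, every weight hurts.
- If $a<b<2a$, labels help exactly when $\delta<p(2a-b)/(b-a)$.

When $b<2a$ and $a<1$, differentiation shows that $\hat\Delta_{kms}$ has a unique maximizer, and that it is finite. It corresponds to the root $s\in(0,1)$ of $abs^2+2a(1-b)s=b(1-a)$.

The sufficient condition of [1, Theorem 4.3] detects none of these gains. With $r=1$ and a regular graph, its class-wise term for the known class equals $-(1/|\pi_1|-1/N)<0$, and the other classes receive weight zero.

When $\mathcal G_k$ is close to $1$, labels can act through a different mechanism: an eigenvector that separates classes can overtake one that varies within classes. This happens in the six-vertex example of [1]. To treat it in general, define

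$$\alpha(\delta)=\min_{0\ne f\in\operatorname{range}H}\frac{f^\top(S+\delta LL^\top)f}{f^\top Df},\qquad\nu(\delta)=\max_{0\ne f\in\ker H}\frac{f^\top Sf}{f^\top Df}.$$

These measure the weakest class direction and the strongest within-class direction. When $\alpha\neq\nu$, put

$$\rho=\frac{\|(I-H)SH\|_F}{|\alpha-\nu|},\qquad\omega=\sum_cs_c(1-p_c).$$

The numerator of $\rho$ vanishes if, within each class, all vertices send the same fraction of their edge weight to any given class.

> **Theorem 4.3 (No spectral gap).** Let $k=C<N$, and let $\mathbf h$ be constant on each class. The following hold for every $\delta\ge0$, with no condition on $\mathcal G_k$.
>
> **(a)** If $\alpha>\nu$ and $\rho<1$, then $\mathcal M_{kms}(\delta)\le\dfrac{\rho^2}{\alpha\,\omega\,(1-\rho^2)}$.
>
> **(b)** If $\alpha<\nu$ and $\rho<1/2$, then $\mathcal M_{kms}(\delta)\ge\dfrac{\alpha\,(1-4\rho^2)\min_cs_c}{\omega}$.
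>
> **(c)** If each $\mathfrak l_i$ is supported on a single class, then $\alpha(\delta)-\nu(\delta)$ is nondecreasing in $\delta$.

Under the hypothesis of (c), increasing the weight can move the graph from regime (b) to regime (a), but never back. For example, take $k=2$ in Section 4.1 and replace the samples that fix nothing by samples that fix color. Then $\alpha=(2-s)/3$, $\nu=(1+s)/3$ and $(I-H)SH=0$. The K-means measure is infinite for $\delta<1/2$ and zero for $\delta>1/2$. The novel class becomes perfectly clustered, although its connection $h$ to the labeled data is zero.

## 5 Optimality of the Theory

Call two instances *indistinguishable* if they have the same $\mathcal X$, $w$, $\Pi$, $Z(0)$ and $\mathfrak l_1,\dots,\mathfrak l_r$. Both $\hat\Delta_{kms}$ and the leading term of (1) depend only on these data.

> **Theorem 5.1 (Matching lower bounds).** Let $G>1$ and $k=3$.
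>
> **(a)** For every $\delta>0$, there are two indistinguishable instances with $r=1$, $\kappa=6$ and $\mathcal G_k\ge G$ whose values of $\Delta_{kms}(\delta)$ differ by at least
>
> $$\frac1{3600}\min\Big\{\frac\delta{G-1},\frac1G\Big\}.$$
>
> **(b)** There are two indistinguishable instances with $r=2$, $\kappa=8$ and $\mathcal G_k\ge G$ whose values of $\Delta_{kms}(\delta)$ differ by at least $\frac1{12}G^{-1/3}$ for all sufficiently large $\delta$.
>
> The unlabeled graphs are regular. At the stated weights, $\mathcal M_{inter}(0)$ and $\mathcal M_{inter}(\delta)$ are at least $1/6$, and $\hat{\mathcal M}_{kms}(\delta)\le1$.

Any prediction from these data errs by at least half the stated difference on one of the two instances. Hence the orders in Theorem 4.1 cannot be improved.

To first order, the effects of different known classes simply add, as noted in [1]. Part (b) shows that at large weights two classes are harder than one. The slower rate arises when two known classes have nearly the same mean feature. If $\beta$ is bounded below, Theorem 4.1 gives the rate $1/\mathcal G_k$ for any $r$.

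## 6 Broader Impact

The first bound in Theorem 4.1 concerns the Gram matrix of the features and does not involve $\Pi$. It can therefore be used for other evaluation criteria, and for other tasks modeled by the same graph, such as the in-distribution representations of [4].

## 7 Related Work

**Open-world learning.** The closest work is [1]. The graph, the loss, the K-means measure and its trace form are taken from it. Sun et al. [3] study linear probing for novel class discovery. Du, Sun and Li [4] use the same graph for out-of-distribution detection, and bound the benefit of labels by an expression linear in their weight. We know of no earlier approximation of $\Delta_{kms}$ that is uniform in the weight, and of no earlier lower bound.

**Theory of contrastive learning.** HaoChen et al. [2] introduced the augmentation graph and the spectral contrastive loss. Cui et al. [5] allow a finite supervised weight and bound the linear probing error for a convex combination of separately normalized graphs. Oberman [6] gives label-efficiency rates for Laplacian regularization on the augmentation graph. These works bound a classification error from above. They do not determine the change in clustering quality caused by labels.

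**Spectral perturbation.** The subspace equation in Lemma B.2 follows the method of Davis and Kahan [7] and its relative-gap versions [8]. Tran, Vishnoi and Vu [9] bound the change of a low-rank approximation under additive perturbations, given an eigengap condition. Our perturbation may be larger than the eigengap. Parts (a) and (b) of Theorem 4.3 use standard residual arguments, in the spirit of [7] and of the structure theorem of Peng, Sun and Zanetti [10]. What that theorem adds is the explicit and monotone dependence on the label weight.

## 8 Conclusion

The map (3) describes the effect of labels on SORL at every weight, with an error of optimal order in the senses of Theorem 5.1. Three limitations remain.

- As in [1], we analyze exact minimizers of the loss and the K-means measure. We do not analyze trained networks or the output of a clustering algorithm.
- We do not claim optimal dependence on $\kappa$, $\beta$, $k$ or $r$. For several known classes, our lower bound covers only large weights.
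- Theorem 4.1 is informative when the gap is large or $\kappa\delta\ll\mathcal G_k-1$. Theorem 5.1 shows that more information is needed otherwise. Theorem 4.3 uses such information, but requires $k=C$ and class-constant connections.

# Appendix

## A Technical Details for the Example

When $w$ is uniform, we identify a function $\phi$ on $\mathcal X$ with the vector $\phi/\sqrt N$, and write $\phi\otimes\phi$ for the outer product of that vector.

**Lemma A.1.** *Let $\psi_1,\dots,\psi_n:\mathcal X\to[-1,1]$ have mean zero, and let $r\le n$. There is an instance with uniform $w$, with $\kappa=2n$, with $h_i=1+\psi_i$ for $i\le r$, and with*

$$S=1\otimes1+\frac1n\sum_j\psi_j\otimes\psi_j.$$

*Proof.* Let $\mathcal P$ be uniform on $2n$ natural samples $(j,\pm)$, with $\mathcal T(x|j,\pm)=(1\pm\psi_j(x))/N$. Let $\mathcal P_{l_i}$ be the point mass at $(i,+)$. The terms linear in $\psi_j$ cancel in $w$ and in $A^{(u)}$. ∎

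**A family of four-vertex graphs.** Let $\mathcal X=\{\pm1\}^2$, with coordinates $\chi_1,\chi_2$. For $0\le\theta<1$, apply Lemma A.1 with $r=1$ and

$$(\psi_1,\psi_2,\psi_3)=(\chi_1,\ \chi_2,\ \sqrt\theta\,\chi_1\chi_2).$$

The eigenvalues of $S$ are $1,\frac13,\frac13,\frac\theta3$. So $\mathcal G_3=1/\theta$, and $Z(0)$ does not depend on $\theta$.

Put $s=1/(1+2\delta)$. Use the orthonormal basis $u_\pm=\sqrt2\,\mathbf 1_{\chi_1=\pm1}$ and $e_\pm=\chi_2u_\pm$. Then $\tilde A$ is block diagonal, with blocks

$$\begin{pmatrix}1-s/3&\sqrt s/3\\ \sqrt s/3&2/3\end{pmatrix}\ \text{on }(u_+,u_-),\qquad M=\frac16\begin{pmatrix}s(1+\theta)&\sqrt s(1-\theta)\\ \sqrt s(1-\theta)&1+\theta\end{pmatrix}\ \text{on }(e_+,e_-).$$

The first block has eigenvalues $1$ and $(2-s)/3\ge1/3$. The block $M$ has distinct eigenvalues $\nu_1>\nu_2$. Since $I\preceq D\preceq I/s$, comparison of Rayleigh quotients gives

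$$s\theta/3\le\nu_2\le\theta/3.\tag{5}$$

Truncation to rank three therefore removes exactly $\nu_2$.

Let $m_+,m_-$ be the diagonal entries of $M$ after truncation. The quadratic form of $K(\delta)$ takes the values

$$sm_+\ \text{at }e_+,\qquad m_-\ \text{at }e_-,\qquad I_0:=\frac{2+s-s^2}6\in\Big[\frac13,\frac38\Big]\ \text{at }\chi_1.\tag{6}$$

For $\theta=0$ we have $m_+=s/6$ and $m_-=1/6$. The partition by shape then has K-means measure $(sm_++m_-)/I_0$, which is the formula of Section 4.1.

The example after Theorem 4.3 uses $(\psi_1,\psi_2,\psi_3)=(\chi_1,\chi_2,\chi_2)$. Its first block is unchanged, and its second block is twice the matrix $M$ with $\theta=0$. This gives the stated values of $\alpha$ and $\nu$.

## B Technical Details for the Main Theory

### B.1 Proof of Theorem 4.1

Write $\lambda=\lambda_{k+1}\le1/\mathcal G_k$, and let $\tilde\lambda$ be the $(k+1)$-th eigenvalue of $\tilde A$. Let $P$ project onto the $k$ retained eigenvectors of $\tilde A$, and let $Q=I-P$. Put

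$$F=V\Sigma^{1/2},\qquad\Phi=D^{-1/2}[F,\ \sqrt\delta L],\qquad T=D^{-1/2}(S-FF^\top)D^{-1/2}.$$

Then $\tilde A=\Phi\Phi^\top+T$ and $\|T\|\le\lambda/d_*$. Also $\hat K=D^{-1/2}\Phi\Phi^\top D^{-1/2}$. Hence

$$K-\hat K=D^{-1/2}\,\Xi\,D^{-1/2},\qquad\Xi:=\tilde A_k-\Phi\Phi^\top=T-\tilde AQ.\tag{7}$$

Both $T$ and $\tilde AQ$ are positive semidefinite, so

$$\|\Xi\|\le\max\{\|T\|,\tilde\lambda\}.\tag{8}$$

The first lemma shows that $\tilde\lambda$ stays small however large $\delta$ becomes.

**Lemma B.1.**

$$\max\{\|T\|,\tilde\lambda\}\le\min\Big\{\frac\lambda{d_*}\cdot\frac{1+\kappa\delta}{1+\beta\delta},\ \ 4(\kappa\lambda)^{1/3}\Big\}.$$

*Proof.* By (2), $L=S^{1/2}\Gamma$ for a matrix $\Gamma$ with $\|\Gamma\|^2\le\kappa$. Then $B=V^\top\Gamma$, so $\beta\le\|B\|^2\le\kappa$. Moreover $L=FB+L_\perp$ with $L_\perp=S^{1/2}(I-VV^\top)\Gamma$. Thus, for $v\in\mathbb R^r$,

$$\|L_\perp v\|^2\le\lambda\big(\|\Gamma v\|^2-\|Bv\|^2\big)\le\lambda(\kappa-\beta)\|v\|^2.\tag{9}$$

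By Weyl's inequality and the Courant–Fischer theorem, every $r$-dimensional subspace $E\subset\mathbb R^{k+r}$ satisfies

$$\tilde\lambda\le\|T\|+\max_{0\ne y\in E}\frac{\|\Phi y\|^2}{\|y\|^2}.\tag{10}$$

The right side of (10) is also at least $\|T\|$. We bound it for two choices of $E$.

*First bound.* Take the vectors $y=(-\sqrt\delta Bv,\,v)$. Then $\Phi y=\sqrt\delta D^{-1/2}L_\perp v$ and $\|y\|^2\ge(1+\beta\delta)\|v\|^2$. By (9), the right side of (10) is at most

$$\frac\lambda{d_*}\Big(1+\frac{\delta(\kappa-\beta)}{1+\beta\delta}\Big)=\frac\lambda{d_*}\cdot\frac{1+\kappa\delta}{1+\beta\delta}.$$

*Second bound.* Put $\tau=(\kappa\lambda)^{1/3}$. If $\tau=0$, the first bound suffices. If $\tau>1$, the claim follows from $\|\tilde A\|\le1$. So assume $0<\tau\le1$.

Decompose $v=v_0+v_1$ orthogonally, where $v_0$ lies in the span of the eigenvectors of $B^\top B$ with eigenvalue at most $\tau^2$. Take the vectors $y=(-\sqrt\delta Bv_1,\,v)$. Then

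$$\Phi y=\sqrt\delta D^{-1/2}Lv_0+\sqrt\delta D^{-1/2}L_\perp v_1,\qquad\|y\|^2\ge\|v_0\|^2+\delta\|Bv_1\|^2.$$

For the second summand, (9) gives

$$\delta\|D^{-1/2}L_\perp v_1\|^2\le\delta\tau^3\|v_1\|^2\le\tau\cdot\delta\|Bv_1\|^2.$$

For the first summand we use the growth of the degrees. Connections are nonnegative, so $|\mathbf h(x)^\top v_0|\le h(x)\|v_0\|$. Therefore

$$\delta\|D^{-1/2}Lv_0\|^2=\sum_xw_x\frac{\delta\,(\mathbf h(x)^\top v_0)^2}{1+\delta h(x)}\le\|v_0\|\sum_xw_x|\mathbf h(x)^\top v_0|\le\|v_0\|\,\|Lv_0\|.$$

Here $\|Lv_0\|^2=\|FBv_0\|^2+\|L_\perp v_0\|^2\le(\tau^2+\tau^3)\|v_0\|^2$. So the last display is at most $\sqrt2\,\tau\|v_0\|^2$.

The triangle and Cauchy–Schwarz inequalities now give $\|\Phi y\|^2\le(1+\sqrt2)\tau\|y\|^2$. Since $\|T\|\le\lambda\le\tau^3\le\tau$, the right side of (10) is at most $4\tau$. ∎

The second lemma shows that the error vanishes linearly as $\delta\to0$.

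**Lemma B.2.** *Let $t=\kappa\delta$, $\gamma=1-1/\mathcal G_k$ and $u=t/\gamma$. Then $\|\Xi\|\le7u\lambda$.*

*Proof.* Note that $t\le u$. By (8) and Lemma B.1, both $\|\Xi\|$ and $\tilde\lambda$ are at most $(1+t)\lambda$. This proves the claim when $u\ge1/6$. Assume $u<1/6$. Then

$$g:=\tilde\lambda/\lambda_k\le(1+t)(1-\gamma)\le1-\tfrac56\gamma.$$

Put $X=QD^{1/2}V$ and $Y=\sqrt\delta\,QD^{-1/2}L$. By (2), $YY^\top\preceq t\,Q\tilde AQ$, so $\|Y\|^2\le t\tilde\lambda$. It follows that $\|\sqrt\delta\,YB^\top\|\le t\tilde\lambda^{1/2}$.

Since $Q$ commutes with $\tilde A$ and $L^\top V=B^\top\Sigma^{1/2}$, we have

$$\tilde AX=QD^{-1/2}V\Sigma+\sqrt\delta\,YB^\top\Sigma^{1/2},\qquad\|\tilde AX\|\le\tilde\lambda\|X\|.\tag{11}$$

Multiplying (11) on the right by $\Sigma^{-1}$ gives $\|QD^{-1/2}V\|\le g\|X\|+t\sqrt g$. Also $\|D^{1/2}-D^{-1/2}\|\le t$ by (2). Hence $\|X\|\le g\|X\|+2t$, and so

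$$\|X\|\le2.4\,u.$$

Multiplying (11) by $\Sigma^{-1/2}$ instead gives

$$\|QD^{-1/2}F\|\le\tilde\lambda^{1/2}\big(\sqrt g\,\|X\|+t\big)\le3.4\,u\,\tilde\lambda^{1/2}.$$

We now bound the blocks of $\Xi$. By (7), $Q\Xi Q=-Q\Phi\Phi^\top Q$. Therefore

$$\|Q\Xi Q\|\le\|QD^{-1/2}F\|^2+\|Y\|^2\le(11.56u^2+u)\tilde\lambda\le3u\tilde\lambda\le3.5\,u\lambda.$$

Again by (7), $\Xi P=TP$. Let $P'$ project onto the range of $D^{1/2}V$, on which $T$ vanishes. Orthogonal projectors of equal rank satisfy $\|(I-P')P\|=\|(I-P)P'\|$. All singular values of $D^{1/2}V$ are at least $1$, so $\|QP'\|\le\|X\|$. Thus

$$\|\Xi P\|=\|T(I-P')P\|\le2.4\,u\lambda.$$

With respect to $P$ and $Q$, the block-diagonal part of $\Xi$ has norm at most $3.5u\lambda$. The off-diagonal part has norm at most $2.4u\lambda$. Their sum is at most $7u\lambda$. ∎

*Proof of Theorem 4.1.* By (7), $\|K-\hat K\|\le\|\Xi\|/d_*$. Lemma B.2 gives the first term of $\varepsilon$, because $\lambda/\gamma\le1/(\mathcal G_k-1)$. Inequality (8) and Lemma B.1 give the other two terms, because $(1+\kappa\delta)/(1+\beta\delta)\le\kappa/\beta$ when $\beta>0$.

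The matrices $K$ and $\hat K$ are positive semidefinite, of ranks at most $k$ and $k+r$. So $K-\hat K$ has at most $k$ positive and at most $k+r$ negative eigenvalues. Hence $|\operatorname{Tr}(J(K-\hat K))|\le(k+r)\varepsilon$ for every orthogonal projector $J$. By (4), this bounds the errors of the intra-class and inter-class measures. The last claim follows from the identity

$$\mathcal M_{kms}-\hat{\mathcal M}_{kms}=\frac{(\mathcal M_{intra}-\hat{\mathcal M}_{intra})-\hat{\mathcal M}_{kms}\,(\mathcal M_{inter}-\hat{\mathcal M}_{inter})}{\mathcal M_{inter}}.\qquad∎$$

### B.2 Proof of Theorem 4.2

**(a)** Under (3), class $c$ has mean $s_c(\boldsymbol\mu_c,\sqrt\delta\,\mathbf h_c)$ and variance $s_c^2\sigma_c^2$. Apply Theorem 4.1.

**(b)** Here $h_i=\mathbf 1_{\pi_i}/p$. So $s_c=s$ on known classes and $s_c=1$ on novel classes, which gives

$$\hat{\mathcal M}_{intra}(\delta)=\mathcal M_{intra}(0)\big(1-a(1-s^2)\big).$$

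Let $u_i=W^{1/2}\mathbf 1_{\pi_i}/\sqrt p$ for the known classes, and let $n=\sqrt w-\sqrt p\sum_iu_i\ne0$. These $r+1$ orthogonal vectors are fixed by $S$. They therefore lie in the ranges of both $V$ and $H$. Hence $\mathcal M_{inter}(0)=\operatorname{Tr}(HFF^\top)-1\ge r$, and $0<b<1$.

The columns of $L$ are $u_i/\sqrt p$. Thus $\hat Ku_i=s^2(1+\delta/p)u_i=su_i$. On vectors supported on the novel classes, the quadratic form of $\hat K$ does not depend on $\delta$. Relative to $\delta=0$, the trace $\operatorname{Tr}(H\hat K)$ decreases by $r(1-s)$, and $\sqrt w^\top\hat K\sqrt w$ decreases by $rp(1-s)$. Therefore

$$\hat{\mathcal M}_{inter}(\delta)=\mathcal M_{inter}(0)\big(1-b(1-s)\big).$$

Dividing the two expressions gives the formula for $\hat\Delta_{kms}$.

Finally, $D$ commutes with $S$. It therefore preserves the spectral subspace $\operatorname{range}V$, which contains $\operatorname{range}L$. So $\Phi\Phi^\top$ is supported on this subspace, with eigenvalues at least $s\lambda_k$ there. The matrix $T$ is supported on the orthogonal complement and has norm at most $\lambda_{k+1}$. If $\delta<p(\mathcal G_k-1)$, then $s\lambda_k>\lambda_{k+1}$. In that case $\tilde A_k=\Phi\Phi^\top$, and $K=\hat K$. ∎

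### B.3 Proof of Theorem 4.3

Since $\mathbf h$ is constant on classes, $D$ commutes with $H$ and $HL=L$. So $\alpha$ is the least eigenvalue of the compression of $\tilde A$ to $\operatorname{range}H$. Likewise, $\nu$ is the greatest eigenvalue of its compression $A_\perp$ to $\ker H$. The off-diagonal block

$$R=(I-H)\tilde AH=D^{-1/2}(I-H)SHD^{-1/2}$$

satisfies $\|R\|_F\le\rho|\alpha-\nu|$.

Let $(\tilde\lambda_j,v_j)_{j\le C}$ be the retained eigenpairs, and let $P$ project onto their span. The Courant–Fischer theorem gives $\alpha\le\tilde\lambda_j\le1$. Since $P$ and $H$ have the same rank, we may define

$$\vartheta:=\operatorname{Tr}((I-H)P)=\operatorname{Tr}(H(I-P)).$$

Then $HPH\succeq(1-\vartheta)H$. Now use (4), the inequalities $\alpha P\preceq\tilde A_k\preceq P$, and the identity $\operatorname{Tr}(H_0D^{-1})=\omega$. They give

$$\alpha\vartheta\min_cs_c\le\mathcal M_{intra}(\delta)\le\vartheta,\qquad\alpha(1-\vartheta)\,\omega\le\mathcal M_{inter}(\delta)\le\omega.\tag{12}$$

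**(a)** The eigenvalue equation gives $(\tilde\lambda_jI-A_\perp)(I-H)v_j=Rv_j$. Hence $\|(I-H)v_j\|\le\|Rv_j\|/(\alpha-\nu)$. Summing the squares gives $\vartheta\le\rho^2$. Apply (12).

**(b)** Choose unit eigenvectors $f\in\operatorname{range}H$ and $n\in\ker H$ of the two compressions, with eigenvalues $\alpha$ and $\nu$. Both $\|(\tilde A-\alpha I)f\|$ and $\|(\tilde A-\nu I)n\|$ are at most $\|R\|$.

If $\tilde\lambda_C\ge(\alpha+\nu)/2$, every retained eigenvalue exceeds $\alpha$ by at least $(\nu-\alpha)/2$, so $\|Pf\|\le2\rho$. Otherwise every discarded eigenvalue lies at least that far below $\nu$, so $\|(I-P)n\|\le2\rho$. In either case $\vartheta\ge1-4\rho^2$. Apply (12).

**(c)** The quantity $\nu$ is nonincreasing, because $S\succeq0$ and $D$ increases with $\delta$. For $f=W^{1/2}\phi$ with $\phi$ constant on classes,

$$f^\top(\operatorname{diag}(h)-LL^\top)f=\sum_i\operatorname{Var}_{\mathfrak l_i}(\phi)=0.$$

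Hence $1-\alpha$ is the maximum of $f^\top(I-S)f/f^\top Df$ over nonzero $f\in\operatorname{range}H$. This is also nonincreasing, because $I-S\succeq0$. ∎

## C Technical Details for the Lower Bounds

### C.1 Proof of Theorem 5.1(a)

Compare the four-vertex instances of Appendix A with parameters $0$ and $\theta=1/G$. For any common partition they are indistinguishable, and so they share $\mathcal M_{kms}(0)$. Put

$$\Lambda=\min\Big\{\frac\delta{G-1},\frac1G\Big\}=\theta\min\Big\{\frac\delta{1-\theta},1\Big\}.$$

The unit eigenvector of $M$ for $\nu_2$ has squared coordinates $\big(\frac{1+\zeta}2,\frac{1-\zeta}2\big)$, where

$$\zeta=\frac{1-s}{\sqrt{(1-s)^2+4s\big(\frac{1-\theta}{1+\theta}\big)^2}}.$$

We use two lower bounds on $\zeta$:

$$\zeta\ge\frac{1-s}{1+s},\qquad\zeta\ge\frac{1-s}{1-s+2(1-\theta)}\ge\frac\delta{3\delta+1-\theta}\ge\frac\Lambda{4\theta}.$$

After truncation, the diagonal entries are

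$$m_+=\frac{s(1+\theta)}6-\nu_2\frac{1+\zeta}2,\qquad m_-=\frac{1+\theta}6-\nu_2\frac{1-\zeta}2.$$

By (5),

$$-\frac\theta3\le m_+-\frac s6\le0,\qquad\frac16+\frac{\theta\zeta}6\le m_-\le\frac13.$$

*Case $\delta\le2$, so $s\ge1/5$.* Let $\{\chi_1=1\}$ be the known class, and let each remaining vertex be a novel class. By (6), $\mathcal M_{kms}(\delta)=sm_+/(I_0+m_-)$. The denominator is at most $1$ in both instances. The value for parameter $0$ therefore exceeds the value for $\theta$ by at least

$$\frac{s^2}6\Big(m_--\frac16\Big)\ge\frac1{150}\cdot\frac\Lambda{24}=\frac\Lambda{3600}.$$

*Case $\delta>2$, so $s<1/5$.* Partition by shape. Then $\mathcal M_{kms}(\delta)=(sm_++m_-)/I_0$, and $\zeta\ge2/3$. The value for $\theta$ exceeds the value for $0$ by at least

$$\frac{\theta(\zeta-2s)}6\ge\frac{2\theta}{45}\ge\frac\Lambda{3600}.$$

In both cases the inter-class measures are at least $1/3$. By Theorem 4.1, the prediction $\hat{\mathcal M}_{kms}(\delta)$ equals the true value for parameter $0$, which is at most $1$. ∎

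### C.2 Proof of Theorem 5.1(b)

We arrange that, for large $\delta$, two eigenvalues of order $G^{-1/3}$ compete for the last feature. Their order is decided by a part of $S$ that has size $O(1/G)$ and is not visible in $Z(0)$.

**Construction.** Let $\mathcal X=\{1,2,3,4\}\times\{\pm1\}$, with coordinates $(j,\chi)$. Put $\Omega_1=\{j=1\}$, $\Omega_2=\{j=2\}$ and $\Omega_0=\{j\ge3\}$. The novel class is $\Omega_2$. The sign of $\chi$ divides the remaining vertices into the two known classes. Set

$$\xi=(2G)^{-1/6},\qquad q=\tfrac18\big(\xi^2+\tfrac32\xi^6\big),\qquad\theta\in\{\xi^6,\,2\xi^6\}.$$

Then $\xi<1$ and $8q^2\le\xi^4$. Define the unit vectors $e_i=2\chi\mathbf 1_{\Omega_i}$ for $i=1,2$, and put

$$\bar h=(2-\tfrac q2)\mathbf 1_{\Omega_0}+q\mathbf 1_{\Omega_1},\qquad\psi=\bar h-1,\qquad\psi_1=\psi+\tfrac q2e_1,\qquad\psi_2=\psi-\tfrac q2e_1.$$

Both $\psi_1$ and $\psi_2$ have mean zero and values in $[-1,1]$. Next put

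$$f=e_1+\xi e_2,\qquad g=e_2-\xi e_1,\qquad O_\theta=\tfrac1{32}\big(f\otimes f+\theta\,g\otimes g\big).$$

Since $(1+\xi^2)e_1=f-\xi g$, we have $e_1\otimes e_1\preceq2f\otimes f+2\xi^2g\otimes g$. Together with $8q^2\le\xi^4$ and $\theta\ge\xi^6$, this gives

$$0\preceq O_\theta-\tfrac{q^2}8\,e_1\otimes e_1\preceq\tfrac1{16}I.$$

By its spectral decomposition, this matrix equals $\frac14(\psi_3\otimes\psi_3+\psi_4\otimes\psi_4)$ for some $\psi_3,\psi_4\in\operatorname{span}(e_1,e_2)$ of norm at most $1/2$. Such functions have mean zero and values in $[-1,1]$.

Lemma A.1 with $n=4$ and $r=2$ now gives an instance with $\kappa=8$ and

$$h_{1},h_2=\bar h\pm\tfrac q2e_1,\qquad S=1\otimes1+\tfrac12\,\psi\otimes\psi+O_\theta.$$

The vectors $1,\psi,f,g$ are orthogonal. Their eigenvalues, in decreasing order, are

$$1,\qquad\frac{\|\psi\|^2}2\ge\frac18,\qquad\frac{1+\xi^2}{32},\qquad\frac{\theta(1+\xi^2)}{32}.$$

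So $\mathcal G_3=1/\theta\ge G$, and the two values of $\theta$ give indistinguishable instances. Evaluating $K(0)$ at the unit vector proportional to $\mathbf 1_{\Omega_2}-\frac14$ shows that $\mathcal M_{inter}(0)\ge1/6$.

**Large weights.** The function $h=2\bar h$ vanishes exactly on $\Omega_2$. As $\delta\to\infty$, the matrix $D^{-1/2}$ tends to multiplication by $\mathbf 1_{\Omega_2}$. The function $\sqrt\delta D^{-1/2}h_i$ tends to $h_i/\sqrt{2\bar h}$ outside $\Omega_2$, and it is zero on $\Omega_2$. Hence

$$\tilde A\longrightarrow\sqrt{\bar h}\otimes\sqrt{\bar h}+\tfrac32\,\mathbf 1_{\Omega_2}\otimes\mathbf 1_{\Omega_2}+\frac{\xi^2+\frac32\xi^6}{32}\,e_1\otimes e_1+\frac{\xi^2+\theta}{32}\,e_2\otimes e_2.$$

The four vectors are orthogonal. The first two eigenvalues are $1$ and $3/8$. The last two are distinct and at most $3/32$, so rank-three truncation is continuous at this limit. It keeps $e_1$ when $\theta=\xi^6$, and it keeps $e_2$ when $\theta=2\xi^6$. Therefore

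$$K(\delta)\longrightarrow\tfrac32\,\mathbf 1_{\Omega_2}\otimes\mathbf 1_{\Omega_2}+\begin{cases}0,&\theta=\xi^6,\\[2pt] \dfrac{\xi^2+2\xi^6}{32}\,e_2\otimes e_2,&\theta=2\xi^6.\end{cases}$$

In both instances $\mathcal M_{inter}(\delta)\to9/32$. The intra-class measure tends to $0$ in the first instance, and to a value above $\xi^2/32$ in the second. The limiting K-means measures thus differ by more than

$$\frac{\xi^2}9=\frac{(2G)^{-1/3}}9>\frac{G^{-1/3}}{12}.$$

Finally, $\hat K(\delta)\to\frac32\mathbf 1_{\Omega_2}\otimes\mathbf 1_{\Omega_2}+\frac{\xi^2}{32}e_2\otimes e_2$, so $\hat{\mathcal M}_{kms}(\delta)\to\xi^2/9<1$. ∎
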